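# Provable Limits of Local Kernel Bounds for Certifying (Graph) Neural Networks Against Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

QPCert certifies wide (graph) neural networks against feature poisoning by bounding each entry of their Neural Tangent Kernel (NTK) and optimizing over the resulting Support Vector Machines (SVMs). Its authors leave open whether better kernel bounds can close the gap to real attacks. We study the ideal certificate that knows the *exact joint range* of the kernel on every $k$ of the $m$ labeled nodes. Consider a linear kernel, normalized features of dimension at least $m+2$, and an $\ell_2$ adversary controlling all labeled points. For $2\le k\le m/6$, we prove that the worst-case ratio of true to certified radius is $\Theta(1+Cm/\sqrt k)$, where $C$ weights the hinge loss. Imposing positive semidefiniteness does not change this rate. QPCert itself has ratio $\Theta(1+Cm)$, so it is optimal among element-wise methods up to a constant. In the same setting, two global cone constraints reduce the ratio to at most $3\sqrt2$ without additional integer variables. For the NTKs of GCN, SGC and APPNP under poisoning of unlabeled nodes, the ratio is unbounded even for $k=m-1$.

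## 1 Introduction

An adversary who slightly alters training features can change the predictions of the trained model (Biggio et al., 2012). A poisoning certificate rules this out up to some perturbation radius. The certificate is informative only if that radius is close to the one at which an attack really exists.

Gosch et al. (2025) introduced QPCert, a white-box certificate for Graph Neural Networks (GNNs). It represents a wide network by an SVM with the network's NTK, encloses each poisoned kernel entry in an interval, and solves a Mixed-Integer Linear Program (MILP) over the resulting box. The authors show that their intervals are tight in the worst case for linear networks. They nevertheless observe a gap to empirical attacks, and propose better kernel bounds and other models of the adversary as future work. To our knowledge, no bound on this gap was known.

The natural improvement is to bound several entries jointly, as multi-neuron relaxations do at test time (Singh et al., 2019). We analyze the strongest version of this idea, in which the certificate knows exactly which kernel submatrices are attainable on every $k$ labeled nodes together with the test node. Table 1 summarizes the results.

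**Table 1.** Worst-case ratio of true to certified radius. The linear setting is defined in Sec. 2. Its rows assume $m\ge12$ and feature dimension $d\ge m+2$.

| Setting | Model of the adversary | Ratio |
|---|---|---|
| Linear | QPCert, or exact element-wise bounds | $\Theta(1+Cm)$ |
| Linear | Exact joint bounds on $2\le k\le m/6$ nodes | $\Theta(1+Cm/\sqrt k)$ |
| Linear | Two global cone constraints | at most $3\sqrt2$ |
| GCN, SGC, APPNP; unlabeled nodes poisoned | Exact joint bounds on $m-1$ nodes | unbounded |

Our **contributions** are:

**(i)** In the linear setting, we convert every failure of the relaxation into a real attack of controlled size (Theorem 3.1). A matching example shows that this size is optimal for $k\le m/6$ (Theorem 3.2).

**(ii)** For that setting, we derive a certificate with the same $2m$ binary variables as QPCert. It is within a factor $3\sqrt2$ of exact whenever the features do not span the whole space (Theorem 3.4).

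**(iii)** We construct graphs of maximum degree three on which large attacks leave the trained model unchanged, while bounds on $m-1$ nodes certify an arbitrarily small radius (Theorem 3.5).

**Notation.** We write $[m]=\{1,\dots,m\}$ for the labeled nodes, $t$ for the test node, and $I=[m]\cup\{t\}$. The norm $\|\cdot\|$ is the Euclidean or Hilbert norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Throughout, $\Lambda=Cm$.

## 2 Preliminaries

**Learning Setup.** Let $Q_{ij}=\langle\Phi_i,\Phi_j\rangle$ be the NTK and $y_i\in\{\pm1\}$ the labels. All our statements concern the model that QPCert analyzes, namely the unique minimizer of

$$\tfrac12\|w\|^2+C\sum_{i=1}^m\max\{0,\,1-y_i\langle\Phi_i,w\rangle\}.$$

We assume that the clean output at $t$ is nonzero and call its sign $y_t$. Set $z_i=y_i\Phi_i$ and $K_{ij}=\langle z_i,z_j\rangle$ for $i,j\in I$. We call $\langle z_i,w\rangle$ the *margin* of node $i$.

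A pair $(\alpha,\mu)$ is *complementary* if, for all $i\in[m]$,

$$0\le\alpha_i\le C,\qquad \alpha_i<C\Rightarrow\mu_i\ge1,\qquad \alpha_i>0\Rightarrow\mu_i\le1. \tag{1}$$

By the Karush–Kuhn–Tucker (KKT) conditions, $w$ solves the SVM if and only if $w=\sum_i\alpha_iz_i$ for some $\alpha$ that is complementary to the margins of $w$.

**Perturbation Model.** An attack of size $\delta$ moves the features of each node in a fixed set $\mathcal U$ by at most $\delta$ in $\ell_p$ norm. It succeeds if the test margin after retraining is at most zero. Let $\mathcal A(\delta)$ be the set of signed kernels $\widetilde K\in\mathbb R^{I\times I}$ produced by attacks of size $\delta$.

**Relaxations and Their Radii.** Call a matrix $\widetilde K$ *harmful* if there is an $\alpha$, extended by $\alpha_t=0$, such that $\mu=\widetilde K\alpha$ satisfies (1) and $\mu_t\le0$. The *radius* of a family of sets indexed by $\delta$ is the infimum of the $\delta$ for which the set contains a harmful matrix. We compare four radii.

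- The true radius $\rho^*$ is the radius of $\mathcal A(\delta)$.
- The radius $\rho_{\rm QP}$ is that of QPCert's box of element-wise bounds. The MILP has a variable $Z_{ij}$ between $\alpha_j\widetilde Q^L_{ij}$ and $\alpha_j\widetilde Q^U_{ij}$. It therefore fails to certify exactly when the signed box contains a harmful, possibly asymmetric, matrix.
- For $k\ge2$, let $\mathcal A_k(\delta)$ consist of the matrices $\widetilde K$ with the following property: for every $T\subseteq[m]$ with $|T|\le k$, some member of $\mathcal A(\delta)$ agrees with $\widetilde K$ on $(T\cup\{t\})^2$. Its radius is $\rho_k$.
- The radius of the positive semidefinite members of $\mathcal A_k(\delta)$ is $\rho_k^+$.

For any valid box, $\rho_{\rm QP}\le\rho_k\le\rho_k^+\le\rho^*$.

We call a certificate *$k$-local* if it replaces $\mathcal A(\delta)$ by a set defined through valid constraints, each involving only the entries on one such set $T\cup\{t\}$. It may also impose positive semidefiniteness. The constraints can be nonconvex and arbitrarily many. The resulting set contains every positive semidefinite member of $\mathcal A_k(\delta)$, so **no $k$-local certificate exceeds $\rho_k^+$.**

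**The Linear Setting.** Here $\Phi_i=x_i\in\mathbb R^d$, which gives the NTK of a bias-free linear network up to a constant absorbed in $C$. We assume $\|x_i\|\le1=\|x_t\|$ and $p=2$. The adversary controls either $\mathcal U=[m]$ (poisoning) or $\mathcal U=I$ (backdoor), and our results hold in both cases.

The data have a *spare direction* if the vectors $x_i$, $i\in I$, do not span $\mathbb R^d$. This is automatic if $d\ge m+2$, as is common with few labels. For instance, Gosch et al. use $d=384$ and $m\le140$ on Cora-ML.

## 3 The Price of Local Kernel Bounds

We proceed in three steps. **(1)** We round harmful matrices to attacks. **(2)** We show that the rounding is optimal. **(3)** We turn the global information used by the rounding into a tighter certificate.

**From Relaxed Solutions to Attacks.** A harmful matrix need not come from any dataset, and the attacks that realize its submatrices may contradict each other. Still, sampling $k$ nodes shows that a single weight vector approximately explains all its margins. We then move the training points so that a positive multiple of such a vector becomes exactly optimal (see App. A and B).

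**Theorem 3.1 (Tightness guarantee).** *Every dataset in the linear setting satisfies*

$$\rho^*\le30\max\{1,Cm\}\,\rho_{\rm QP}. \tag{2}$$

*If it has a spare direction, then for every $k\ge2$,*

$$\rho^*\le120\left(1+\frac{Cm}{\sqrt k}\right)\rho_k. \tag{3}$$

**A Matching Construction.** Add a common trigger of length $s$, in a new direction, to many of the vectors $z_i$. This changes their kernel entries by only $s^2$. If the vectors form a regular simplex, any $k$ of them can imitate that change by moving a distance $O(s^2\sqrt k)$. The whole simplex cannot do so, because its vertices sum to zero. App. C builds this observation into an SVM instance.

**Theorem 3.2 (Locality barrier).** *Let $2\le k\le m/6$, $Cm\ge48$ and $d\ge m$. There is a dataset in the linear setting, with a spare direction, such that*

$$\rho^*\ge\frac1{80\,Cm}\qquad\text{and}\qquad\rho_k^+\le\frac{12\sqrt k}{(Cm)^2}.$$

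Every ratio is at least one, so the two theorems determine the worst case for all values of $C$.

**Corollary 3.3 (Sharp rate).** *Let $C>0$, $2\le k\le m/6$ and $d\ge m+2$. With suprema over datasets in the linear setting,*

$$\frac1{961}\left(1+\frac{Cm}{\sqrt k}\right)\le\sup\frac{\rho^*}{\rho_k^+}\le\sup\frac{\rho^*}{\rho_k}\le120\left(1+\frac{Cm}{\sqrt k}\right).$$

*Moreover, $\sup\rho^*/\rho_{\rm QP}=\Theta(1+Cm)$.*

A local certificate thus needs $k=\Omega(\min\{m,(Cm)^2\})$ to guarantee a constant ratio. For fixed $C$, joint bounds on a sixth of the training set still lose a factor of order $\sqrt m$.

**A Mixed-Integer Conic Reformulation.** A few global constraints avoid the barrier. Write (1) with multipliers as

$$\mu_i=1+h_i^+-h_i^-,\quad h_i^\pm\ge0,\quad 0\le\alpha_i\le C,\quad h_i^+\alpha_i=0,\quad h_i^-(C-\alpha_i)=0. \tag{4}$$

Then $\sum_i\alpha_i\mu_i=\sum_i\alpha_i-C\sum_ih_i^-$. For a real SVM, the left side is $\|w\|^2$, so the squared norm of the poisoned model is linear in these variables.

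Let $\delta_t=\delta$ for backdoors and $\delta_t=0$ for poisoning. With new variables $u\in\mathbb R^d$ and $W\ge0$, consider

$$
\begin{aligned}
\min\quad&\langle z_t,u\rangle-\delta_tW\\
\text{s.t.}\quad&\text{(4) and }\ |\mu_i-\langle z_i,u\rangle|\le\delta W\quad\forall i\in[m],\\
&\Big\|u-\sum_i\alpha_iz_i\Big\|\le\delta\sum_i\alpha_i,\qquad W^2\le\sum_i\alpha_i-C\sum_ih_i^-.
\end{aligned}\tag{5}
$$

The last line consists of two convex second-order cone constraints. Every feasible point has $h_i^\pm\le1+(1+\delta)\Lambda+\delta\sqrt\Lambda$. With this big-$M$ constant, (4) is encoded by $2m$ binary variables exactly as in QPCert. Let $\rho_{\rm cone}$ be the infimum of the $\delta>0$ for which the optimum of (5) is at most zero.

**Theorem 3.4 (Constant-factor certificate).** *In the linear setting, a positive optimum of (5) certifies node $t$ at radius $\delta$. If the data have a spare direction, then*

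$$\rho_{\rm cone}\le\rho^*\le3\sqrt2\,\rho_{\rm cone}.$$

The proof in App. B is constructive. Any feasible point with a nonpositive objective yields an explicit successful attack of size $3\sqrt2\,\delta$.

### 3.1 Graph and ReLU Networks through Their NTKs

Message passing adds a second obstacle. One poisoned node influences several labeled nodes, and these influences can cancel in a way that is visible only on the whole training set.

We use the kernels of Gosch et al. (2025). These are bias-free GCN and SGC of any depth, and APPNP with a one-hidden-layer ReLU network, finitely many propagation steps and teleport probability in $(0,1)$. The structure matrix $S$ is the row-normalized or symmetrically normalized adjacency matrix with self-loops.

**Theorem 3.5 (Unbounded gap on graphs).** *Fix one of these architectures, $C>0$, $d\ge1$, $p\in[1,\infty]$ and an even $m\ge4$. There is a graph of maximum degree three, with $m$ labeled nodes and a set $\mathcal U$ of unlabeled nodes other than $t$, with the following property. For every $\varepsilon\in(0,1]$, some choice of clean features gives*

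$$\rho^+_{m-1}\le\varepsilon\qquad\text{and}\qquad\rho^*\ge1/\varepsilon.$$

The proof in App. D uses a parity obstruction on a cycle. In the other direction, Theorem 3.1 extends to linear GNNs when the adversary can steer the labeled nodes separately.

**Corollary 3.6 (Linear GNNs).** *Let $p=2$ and $\Phi_i=\sum_vM_{iv}x_v$, where $\|x_v\|\le1$ and $M$ is nonnegative with row sums at most one. Let $\bar M$ be the submatrix with rows $I$ and columns $\mathcal U$. Suppose that, for some matrix $N$, the product $\bar MN$ is the $m\times m$ identity on the labeled rows and zero on row $t$. Then (2), and (3) if $d\ge m+2$, hold with the right sides multiplied by*

$$\chi=\|\bar M\|_\infty\|N\|_\infty/\|\Phi_t\|.$$

For row-normalized SGC with all nodes attackable and disjoint receptive fields on $I$, take $N$ to be the indicator matrix of the labeled nodes' receptive fields. This gives $\chi=1/\|\Phi_t\|$.

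For ReLU networks without a graph, we obtain a weaker guarantee. The attack drives the test margin close to zero or below, but need not flip it.

**Proposition 3.7 (Homogeneous kernels).** *Let $\Phi_i=\phi(x_i)$ with $\phi(sx)=s\phi(x)$ for $s>0$, as for bias-free ReLU networks of any depth. Suppose a harmful matrix lies within $\varepsilon$ of $K$ in every entry, and $\eta:=Cm\varepsilon\le1/2$. Then rescaling the labeled features by suitable factors in $[1-\eta,1+4\eta]$ makes the retrained test margin at most $\eta$. The factor $Cm$ in $\eta$ cannot be replaced by $o(Cm)$.*

Both statements are proved in App. E.

## 4 Discussion

**Why Are Tight Entries Not Enough?** Each interval endpoint may be attained by a different attack. The relaxation combines these attacks, and their effects add up with total weight $\sum_i\alpha_i$, which can be of order $Cm$. Corollary 3.3 shows that consistency on $k$ nodes reduces this accumulation by only $\sqrt k$. Program (5) instead explains all margins by one vector $u$.

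**Can Local Certificates Rank Architectures?** Not without a matching attack. Theorem 3.5 shows that a small certified radius on a graph can be caused entirely by the relaxation. When $Cm$ and $\chi$ are bounded, Corollary 3.6 shows that QPCert measures the radius of a linear GNN up to a constant.

**What Remains Open?** The sharp rate and the conic certificate concern linear kernels and $\ell_2$ attacks on all labeled points. We do not determine the rate for $k>m/6$, for other norms, or for ReLU networks without a graph. Our lower bounds are worst-case examples with small test margins: of order $1/(Cm)$ in Theorem 3.2, and vanishing with $\varepsilon$ in Theorem 3.5. We have not optimized the constants or evaluated (5) experimentally.

## 5 Related Work

**Poisoning Certificates.** The closest work is Gosch et al. (2025), whose model and encoding of the KKT conditions we use. Exact NTK certificates exist for label flipping (Sabanayagam et al., 2025; Mohgaonkar et al., 2026), where the kernel stays fixed and needs no relaxation. Sosnin et al. (2026) certify a fixed finite training run exactly, using a mixed-integer program with bilinear constraints. Partition-based methods certify an ensemble instead of the original model (Levine & Feizi, 2021; Gosch et al., 2026). These works do not quantify the loss caused by kernel bounds.

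**Relaxation Barriers.** Salman et al. (2019) identify a barrier for single-neuron relaxations, and Mao et al. (2026) prove that multi-neuron relaxations are incomplete. Both concern convex relaxations of a fixed network at test time. Our barrier concerns retraining, allows nonconvex local constraints, and has a matching upper bound in the linear setting. The parity argument in App. D is in the spirit of Tseitin (1968).

**Techniques.** QPCert's relaxation is a complementarity problem with interval data, for which Alefeld & Schäfer (2003) compute enclosures. Viewing an approximate solution as exact for nearby data is backward error analysis (Oettli & Prager, 1964). Constructing attacks from the KKT conditions of a target model follows Koh et al. (2022). Our sampling step is Maurey's empirical method (Pisier, 1981), applied to both sides of a bilinear form. Valid inequalities from lower-level duality are known in bilevel optimization (Kleinert et al., 2021).

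## 6 Conclusion

In the linear setting with a spare direction, QPCert has the best worst-case ratio available to element-wise bounds, up to a constant. Joint bounds on $k\le m/6$ nodes improve it by at most order $\sqrt k$, whereas two global constraints make it constant. On general graphs, no proper subset size gives a finite ratio. Finding suitable global constraints for nonlinear GNNs is the natural next step.

## A Rounding Approximate Solutions to Attacks

App. A and B use the linear setting. For a complementary pair $(\alpha,\mu)$, write

$$A=\sum_i\alpha_i\le\Lambda,\qquad w=\sum_i\alpha_iz_i.$$

We assume $A>0$. This holds in every application below, because there $\alpha=0$ would force $\mu=0$ and violate (1). Attacks are written as $\tilde z_i=z_i+\Gamma_i$.

**Lemma A.1 (Realization).** *Let $(\alpha,\mu)$ be complementary and $u\ne0$. Suppose $\|u-w\|\le aA$ and $|\mu_i-\langle z_i,u\rangle|\le b\|u\|$ for $i\in[m]$. Then an attack of size $a+2b$ on the labeled points makes a positive multiple of $u$ the SVM solution.*

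*Proof.* Put $r_i=\mu_i-\langle z_i,u\rangle$. Split $v=u-w$ into $v^\parallel+v^\perp$, parallel and orthogonal to $u$. For $\sigma>0$, define

$$F(\sigma)=A(\sigma-1)+\sum_i\alpha_i\mu_i-\frac{\|u\|^2}{\sigma}.$$

This function increases from $-\infty$ to $\infty$, with $F'\ge A$. Also, $F(1)=\sum_i\alpha_ir_i-\langle v,u\rangle$. Its root $\sigma$ therefore satisfies

$$|\sigma-1|\le|F(1)|/A\le\|u\|\big(b+\|v^\parallel\|/A\big).$$

Set

$$\Gamma_i=\frac{v^\perp}{A}+(\sigma-1+r_i)\frac{u}{\|u\|^2}.$$

The two terms are orthogonal, with norms $\|v^\perp\|/A$ and at most $\|v^\parallel\|/A+2b$. Hence $\|\Gamma_i\|\le\|v\|/A+2b\le a+2b$.

We have $\langle\tilde z_i,u\rangle=\mu_i+\sigma-1$, so the margin of $u/\sigma$ at node $i$ is $1+(\mu_i-1)/\sigma$. These margins are again complementary to $\alpha$.

Finally, the component of $\sum_i\alpha_i\tilde z_i$ orthogonal to $u$ is $w^\perp+v^\perp=0$. Its inner product with $u$ is $\sum_i\alpha_i\mu_i+A(\sigma-1)=\|u\|^2/\sigma$. Thus $\sum_i\alpha_i\tilde z_i=u/\sigma$, and the KKT conditions hold. ∎

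**Lemma A.2 (Changing the prediction).** *Let $(\alpha,\mu)$ be complementary with $\mu_t\le0$. Suppose that $u_0$ satisfies*

$$\|u_0-w\|\le\varepsilon A,\qquad \eta:=\max_{i\in I}|\mu_i-\langle z_i,u_0\rangle|\le\varepsilon\min\{A,\max\{1,\|u_0\|\}\}.$$

*Then an attack of size $10\varepsilon$ on the labeled points succeeds.*

*Proof.* Moving all labeled points to zero is a successful attack of size one. We may therefore assume $\varepsilon<1/10$.

Let $u=u_0-\max\{0,\langle z_t,u_0\rangle\}z_t$. Then $\langle z_t,u\rangle\le0$ and $\|u\|\le\|u_0\|$. Since $\langle z_t,u_0\rangle\le\eta$, we have $\|u-u_0\|\le\eta$. It follows that $\|u-w\|\le2\varepsilon A$ and $|\mu_i-\langle z_i,u\rangle|\le2\eta$.

**Case (i): $\|u_0\|\le3/4$.** Every labeled node has $\mu_i\le3/4+\varepsilon<1$, so $\alpha_i=C$. Take $\Gamma_i=(u-w)/A$, which has norm at most $2\varepsilon$. Then $\sum_i\alpha_i\tilde z_i=u$, and all margins are at most $\frac34(1+2\varepsilon)<1$. Thus $u$ is the retrained solution.

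**Case (ii): $\|u_0\|>3/4$.** Now $\eta\le\frac43\varepsilon\|u_0\|$, so $\|u\|\ge\frac{13}{15}\|u_0\|$ and $2\eta\le4\varepsilon\|u\|$. Apply Lemma A.1 with $a=2\varepsilon$ and $b=4\varepsilon$. ∎

**Lemma A.3 (Using the spare direction).** *Assume a spare direction. Let $\delta>0$ and $W,B\ge0$ satisfy*

$$\|u-w\|\le\delta A,\qquad\max_{i\in[m]}|\mu_i-\langle z_i,u\rangle|\le\delta(W+B),\qquad W^2\le\max\Big\{0,\sum_i\alpha_i\mu_i\Big\}.$$

*Then there is $u'\ne0$ with $\langle z_i,u'\rangle=\langle z_i,u\rangle$ for all $i\in I$, and*

$$\|u'-w\|\le\sqrt2\,\delta A,\qquad W\le\sqrt2\,\|u'\|+B.$$

*Proof.* Let $\Pi$ project onto the span of the $z_i$, $i\in I$, and let $e$ be a unit vector orthogonal to that span. Put $u'=\Pi u+\delta Ae$ and $V=\|\Pi u\|$. Since $\|\Pi u-w\|\le\delta A$, only the bound on $W$ needs proof.

We show $W\le V+\delta A+B$, which suffices because $V+\delta A\le\sqrt2\|u'\|$. We may assume $W>V+\delta A$. Using $\|w\|\le V+\delta A$, we obtain

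$$W^2\le\langle w,\Pi u\rangle+\delta A(W+B)\le V^2+\delta A(V+W)+\delta AB.$$

Hence $(W+V)(W-V-\delta A)\le\delta AB$. The claim follows from $W+V>\delta A$. ∎

## B Proofs of Theorems 3.1 and 3.4

**Lemma B.1 (From local to global).** *Let $k\ge2$, $0<\delta\le1$ and $\widetilde K\in\mathcal A_k(\delta)$. Put $\mu=\widetilde K\alpha$ and $W=(\max\{0,\sum_i\alpha_i\mu_i\})^{1/2}$. There is a vector $u$ with*

$$\|u-w\|\le\delta A,\qquad\max_{i\in I}|\mu_i-\langle z_i,u\rangle|\le\delta\big(W+6A/\sqrt k\big).$$

*Proof.* Fix $\lambda\in\mathbb R^I$ with $\|\lambda\|_1=1$, and let $s=\lfloor k/2\rfloor\ge k/3$. Independently draw $i_1,\dots,i_s$ with probabilities $|\lambda_i|$, and $j_1,\dots,j_s$ with probabilities $\alpha_j/A$. With $\mathbf e_i$ the coordinate vectors of $\mathbb R^I$, set

$$\hat\lambda=\frac1s\sum_{l}\operatorname{sign}(\lambda_{i_l})\,\mathbf e_{i_l},\qquad\hat\alpha=\frac As\sum_l\mathbf e_{j_l}.$$

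These vectors are independent, with means $\lambda$ and $\alpha$. Together they involve at most $k$ labeled nodes, so one attack $\Gamma$ of size $\delta$ realizes $\widetilde K$ on both supports. Therefore

$$
\begin{aligned}
\hat\lambda^\top(\widetilde K-K)\hat\alpha
&=\Big\langle\sum_i\hat\lambda_i\Gamma_i,\sum_j\hat\alpha_j\tilde z_j\Big\rangle+\Big\langle\sum_i\hat\lambda_iz_i,\sum_j\hat\alpha_j\Gamma_j\Big\rangle\\
&\le\delta\,(\hat\alpha^\top\widetilde K\hat\alpha)^{1/2}+\delta A\,\Big\|\sum_i\hat\lambda_iz_i\Big\|.
\end{aligned}
$$

The final bound no longer depends on the chosen attack. Separating equal from distinct sample positions and using $\widetilde K_{jj}\le4$ gives

$$\mathbb E\,\hat\alpha^\top\widetilde K\hat\alpha=\Big(1-\frac1s\Big)\alpha^\top\widetilde K\alpha+\frac As\sum_j\alpha_j\widetilde K_{jj}\le W^2+\frac{4A^2}s.$$

Likewise, $\mathbb E\|\sum_i\hat\lambda_iz_i\|^2\le\|\sum_i\lambda_iz_i\|^2+1/s$. Taking expectations and applying Jensen's inequality yields

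$$\sum_{i\in I}\lambda_i\big(\mu_i-\langle z_i,w\rangle\big)-\delta A\Big\|\sum_i\lambda_iz_i\Big\|\le\delta\Big(W+\frac{3A}{\sqrt s}\Big)\le\delta\Big(W+\frac{6A}{\sqrt k}\Big).$$

By homogeneity, this also holds for $\|\lambda\|_1\le1$. The left side is the minimum of $\sum_i\lambda_i(\mu_i-\langle z_i,u\rangle)$ over $\|u-w\|\le\delta A$. This expression is affine in each of $u$ and $\lambda$, and both range over compact convex sets. The minimax theorem gives a single $u$ that works for every $\lambda$. ∎

**Proof of Theorem 3.1.** Let $\widetilde K$ be harmful at radius $\delta$, with witness $(\alpha,\mu)$. We construct a successful attack on the labeled points and then take the infimum over $\delta$. Since an attack of size one always succeeds and $K$ is not harmful, we may assume $0<\delta\le1$.

For (2), QPCert's intervals lie within $\delta\|x_i\|+\delta\|x_j\|+\delta^2\le3\delta$ of the clean entries. Thus $|\mu_i-\langle z_i,w\rangle|\le3\delta A$ for $i\in I$. Apply Lemma A.2 with $u_0=w$ and $\varepsilon=3\delta\max\{1,\Lambda\}$.

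For (3), apply Lemma B.1 and then Lemma A.3 with $B=6A/\sqrt k$. The resulting $u'$ satisfies $\|u'-w\|\le\sqrt2\,\delta A$, and its residual on $I$ is $\eta\le\delta(W+B)$. Since $|\widetilde K_{ij}|\le4$, we have $W\le2A$. This gives the two bounds

$$\eta\le7\delta A,\qquad\eta\le\delta\big(\sqrt2\|u'\|+12\Lambda/\sqrt k\big).$$

Lemma A.2 now applies with $u_0=u'$ and $\varepsilon=12\delta(1+\Lambda/\sqrt k)$. ∎

**Proof of Theorem 3.4.** Consider an attack of size $\delta$ with retrained solution $\tilde w=\sum_i\alpha_i\tilde z_i$. Set $u=\tilde w$, $W=\|\tilde w\|$ and $\mu_i=\langle\tilde z_i,\tilde w\rangle$. This point is feasible for (5), and its objective is at most the poisoned test margin. The certificate is therefore sound, and $\rho_{\rm cone}\le\rho^*$.

Conversely, take a feasible point with a nonpositive objective at some $\delta>0$. Lemma A.3 with $B=0$ gives $u'$ with $W\le\sqrt2\|u'\|$. Lemma A.1 applies to $u'$ with $a=b=\sqrt2\,\delta$. Hence an attack of size $3\sqrt2\,\delta$ makes a positive multiple of $u'$ optimal. Taking $\tilde z_t=z_t-\sqrt2\,\delta_tu'/\|u'\|$ gives

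$$\langle\tilde z_t,u'\rangle\le\langle z_t,u\rangle-\delta_tW\le0.\qquad∎$$

## C Proof of Theorem 3.2

**The Dataset.** Let $n=\lfloor m/3\rfloor$. Then $n\ge2k$, $n\ge m/4$ and $Cn\ge12$. Partition $[m]$ into groups $G_1,G_2,G_3$ of sizes $n$, $m-2n$ and $n$.

Take orthonormal vectors $e_0,e_1,e_2$. For each of $G_1$ and $G_3$, take vectors $\xi_i$ with $\langle\xi_i,\xi_j\rangle=\mathbb 1[i=j]-1/n$ within the group, so that they sum to zero. Place these two simplices in subspaces orthogonal to each other and to $e_0,e_1,e_2$. This uses $2n+1\le m$ dimensions. Define

$$z_i=\begin{cases}(e_1+\xi_i)/2&i\in G_1,\\ e_2/2&i\in G_2,\\ \xi_i/2&i\in G_3,\end{cases}\qquad z_t=\frac{(1+1/\Lambda)e_1-e_2}{\nu},$$

where $\nu\le2$ normalizes $z_t$. Choose the labels arbitrarily and set $x_i=y_iz_i$ and $x_t=z_t$. The direction $e_0$ is spare.

Spread dual mass $4$ uniformly over each of $G_1$ and $G_2$, and set $\alpha_i=C$ on $G_3$. This gives $w=2e_1+2e_2$, with margins $1,1,0$ on the three groups. Hence $w$ is the clean solution, and its test margin is $2/(\nu\Lambda)>0$.

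**Real Attacks Fail.** Consider a backdoor attack of size $\delta\le1/(80\Lambda)$, with solution $\tilde w$ and dual vector $\alpha$. The clean and poisoned objectives are 1-strongly convex, and at any point $u$ they differ by at most $\delta\Lambda\|u\|$. Adding their two optimality inequalities gives

$$\|\tilde w-w\|^2\le\delta\Lambda(\|\tilde w\|+\|w\|)\le(\|\tilde w-w\|+6)/80.$$

Thus $\|\tilde w-w\|\le1/2$. In particular, $\|\tilde w\|\le4$, and the coordinates $\tilde w_1,\tilde w_2$ along $e_1,e_2$ lie in $[3/2,5/2]$.

Write $\tilde w=\sum_i\alpha_iz_i+v$, where $v=\sum_i\alpha_i\Gamma_i$ has norm at most $\delta\Lambda\le1/80$. Reading off the two coordinates gives $\sum_{G_1}\alpha_i\le6$ and $\sum_{G_2}\alpha_i>0$. Some node of $G_2$ therefore has poisoned margin at most one, so

$$\tilde w_2\le2+8\delta. \tag{6}$$

Let $J=\{i\in G_1:\alpha_i=C\}$. Then $C|J|\le6$, so $|G_1\setminus J|\ge n/2\ge m/8$. For $i\in J$,

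$$\langle\xi_i,\tilde w-v\rangle=\frac12\Big(C-\frac1n\sum_{j\in G_1}\alpha_j\Big)\ge0.$$

Since the simplex sums to zero,

$$\sum_{i\in G_1\setminus J}\langle\xi_i,\tilde w\rangle=-\sum_{i\in J}\langle\xi_i,\tilde w\rangle\le|J|\,\delta Cm\le6\delta m.$$

Each $i\in G_1\setminus J$ has poisoned margin at least one, and so $\tilde w_1+\langle\xi_i,\tilde w\rangle\ge2-8\delta$. Averaging over these nodes gives

$$\tilde w_1\ge2-56\delta. \tag{7}$$

By (6) and (7),

$$\nu\langle\tilde z_t,\tilde w\rangle\ge\tilde w_1/\Lambda+\tilde w_1-\tilde w_2-8\delta\ge1/\Lambda-72\delta>0.$$

Hence $\rho^*\ge1/(80\Lambda)$ for backdoors, and therefore also for poisoning.

**A Harmful Positive Semidefinite Matrix.** Define $a$ and $s>0$ by

$$a=\frac4{1+2/\Lambda},\qquad s^2=\frac{1-a/4}{a+Cn}\le\frac8{\Lambda^2}.$$

Let $\widetilde K$ be the Gram matrix obtained by adding $se_0$ to every $z_i$ with $i\in G_1\cup G_3$. Spread dual mass $a$ uniformly over $G_1$ and mass $4$ uniformly over $G_2$, and set $\alpha_i=C$ on $G_3$. The resulting weight vector is

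$$\tfrac a2e_1+2e_2+s(a+Cn)e_0.$$

Its margins on the three groups are $1$, $1$ and $1-a/4$, so (1) holds. Its test margin is $\frac2\nu\big(\frac{1+1/\Lambda}{1+2/\Lambda}-1\big)<0$. Thus $\widetilde K$ is harmful.

**Every Small Submatrix Is Attainable.** Fix $T\subseteq[m]$ with $|T|\le k$, and let $T'=T\setminus G_2$. If $T'$ is empty, the zero attack works.

Otherwise, the Gram matrix $H$ of the vectors $\xi_i/2$, $i\in T'$, has smallest eigenvalue at least $(1-k/n)/4\ge1/8$. Their span therefore contains a vector $g$ with

$$\langle g,z_i\rangle=1\quad(i\in T'),\qquad\|g\|^2=\mathbf 1^\top H^{-1}\mathbf 1\le8k.$$

Choose $\theta\in(0,s^2/2]$ with $2\theta+\theta^2\|g\|^2=s^2$, and add $\theta g$ to each $z_i$ with $i\in T'$. Every inner product within $T'$ increases by exactly $s^2$. The other entries on $T\cup\{t\}$ are unchanged, because $g$ is orthogonal to $e_1$ and $e_2$.

This attack realizes $\widetilde K$ on $T\cup\{t\}$ without moving the test node. Its size is $\theta\|g\|\le4\sqrt{8k}/\Lambda^2\le12\sqrt k/\Lambda^2$. ∎

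## D Proof of Theorem 3.5

**The Graph.** Let $\ell\ge1$ be the number of propagation steps of the architecture. Arrange the labeled nodes cyclically, with labels $y_i=(-1)^i$. Join $i$ to $i+1$ by a path of length $2\ell$ with midpoint $o_i$, taking indices modulo $m$. Attach to each $i$ a further path of length $\ell$ that ends in a node $q_i$. The test node is isolated, and $\mathcal U=\{o_1,\dots,o_m\}$.

Let $e$ be a coordinate vector. Set $x_t=e$, and set $x_{q_i}=\gamma e$ when $y_i=1$, for a $\gamma\in(0,1]$ chosen below. All other clean features are zero.

**Tangent Features.** Let $\phi$ be the tangent feature map of the underlying network without a graph, and put $\psi=\phi-\phi(0)$. We claim that, under any attack,

$$\Phi_i=b+c\,\psi(x_{o_{i-1}})+c\,\psi(x_{o_i})+c'\psi(x_{q_i}),\qquad\Phi_t=\phi(e), \tag{8}$$

where the vector $b$ and the scalars $c,c'>0$ depend neither on $i$ nor on the features.

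For GCN and SGC, the layers are $H^{(1)}=SXW^{(1)}$ and $H^{(l)}=S\sigma(H^{(l-1)})W^{(l)}$ up to scaling, with $\sigma$ the ReLU or the identity. Call the nodes $o_i$ and $q_i$ *sources*. Any two sources are at distance at least $2\ell$.

By induction, $H^{(l)}$ vanishes at nodes of this component that are farther than $l$ from all sources. A node at distance exactly $l<\ell$ from a source receives a message only along the path from that source. By positive homogeneity, its representation is a fixed positive multiple of the graph-free representation of the source's features. At step $\ell$, node $i$ sums three such messages. This holds for all weights and hence for the tangent features, giving (8) with $b=0$. Rotations and reflections of the graph show that the coefficients do not depend on $i$ or on the side.

For APPNP, $\Phi_i=\sum_vP_{iv}\phi(x_v)$, where $P$ is a polynomial in $S$ of degree $\ell$ with positive coefficients summing to one. Exactly three sources lie within distance $\ell$ of $i$. The same symmetries give (8) with $b=(\sum_vP_{iv})\phi(0)$.

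In all cases, $\phi$ is continuous and bounded on bounded sets. Moreover,

$$\omega(s):=\langle\psi(se),\phi(e)\rangle>0\qquad(0<s\le1).$$

For GCN and SGC, this holds because $\omega(s)=s\|\phi(e)\|^2$. For APPNP, Gosch et al. (2025) give

$$\langle\phi(se),\phi(e)\rangle=\sqrt{2(1+s^2)}\,\kappa\Big(\frac{1+s}{\sqrt{2(1+s^2)}}\Big),\qquad\kappa(r)=\frac{2r(\pi-\arccos r)+\sqrt{1-r^2}}{\pi}.$$

The function $\kappa$ is positive and increasing on $[0,1]$. The prefactor and the argument of $\kappa$ both increase strictly for $s\in[0,1]$, so $\omega(s)>0$.

**Parameters.** Let $R$ bound all $\|\Phi_i\|$ over $\gamma\in[0,1]$ and attacks of size $1/\varepsilon$. First choose $s\in(0,\varepsilon]$ with $RCc\|\psi(se)\|\le1/2$. Then choose $\gamma>0$ so small that $w:=\frac12Cmc'\psi(\gamma e)$ satisfies

$$R\|w\|\le1/2,\qquad\langle w,\Phi_t\rangle<Cc\,\omega(s).$$

**Real Attacks Fail.** Each $o_i$ contributes equally to two nodes of opposite label, and $\sum_iy_i=0$. By (8), $C\sum_iy_i\Phi_i=w$ under every attack. For attacks of size $1/\varepsilon$, all margins of $w$ are at most $1/2$. Thus $w$ remains the SVM solution, with $\alpha_i=C$ for all $i$. Its output at $t$ is $\frac12Cmc'\omega(\gamma)>0$, so $\rho^*\ge1/\varepsilon$.

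**A Harmful Positive Semidefinite Matrix.** Put $n_1=2$ and $n_i=1$ for $i\ne1$. Add $c\,n_i\psi(se)$ to each clean $\Phi_i$, $i\in[m]$, and let $\widetilde K$ be the signed Gram matrix of the resulting vectors and $\Phi_t$. Each of these labeled vectors is attainable on its own, so its norm is at most $R$.

Since $\sum_iy_in_i=-1$, setting all $\alpha_i=C$ gives the weight vector $w-Cc\,\psi(se)$. Its training margins are at most one, and its test margin is negative. Thus $\widetilde K$ is harmful.

**Every Proper Submatrix Is Attainable.** Omit any labeled node $j$. We find bits $\beta_1,\dots,\beta_m$ with $\beta_{i-1}+\beta_i=n_i$ for all $i\ne j$.

If $j=1$, alternate the bits around the even cycle. Otherwise, set $\beta_1=\beta_m=1$, and alternate along each of the sequences $\beta_1,\dots,\beta_{j-1}$ and $\beta_m,\beta_{m-1},\dots,\beta_j$.

By (8), the attack $x_{o_i}=\beta_ise$ realizes $\widetilde K$ on $I\setminus\{j\}$. Its size is $s\le\varepsilon$, so $\rho^+_{m-1}\le\varepsilon$. ∎

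## E Proofs of Corollary 3.6 and Proposition 3.7

**Proof of Corollary 3.6.** Put $\beta=\|\bar M\|_\infty$ and $\nu=\|\Phi_t\|\le1$. The vectors $\Phi_1,\dots,\Phi_m,\Phi_t/\nu$ form a dataset in the linear setting. Dividing row and column $t$ of a matrix by $\nu$ does not affect whether it is harmful.

A graph attack of size $\delta$ moves each of these vectors by at most $\delta'=\beta\delta/\nu$. After rescaling, the graph's set $\mathcal A_k(\delta)$ is therefore contained in the linear backdoor set $\mathcal A_k(\delta')$.

QPCert bounds the change of $\langle x_u,x_v\rangle$ by at most $\delta\mathbb 1[u\in\mathcal U]+\delta\mathbb 1[v\in\mathcal U]+\delta^2\mathbb 1[u,v\in\mathcal U]$ and propagates this through $M$. After rescaling, its intervals lie within $2\delta'+\delta'^2$ of the clean entries.

In both cases, the proof of Theorem 3.1 applies at radius $\delta'$ and returns an attack on the labeled vectors alone. Multiplying its displacement matrix by $N$ gives a graph attack with the same effect on all $\Phi_i$, $i\in I$. This increases its size by a factor of at most $\|N\|_\infty$. ∎

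**Proof of Proposition 3.7.** Let $(\alpha,\mu)$ witness harmfulness. Put $w=\sum_i\alpha_iz_i$ and $\bar\mu_i=\langle z_i,w\rangle$, so that $|\bar\mu_i-\mu_i|\le\eta$ on $I$. Let $\tau=1/(1+\eta)$. Choose scaling factors $s_i$ and new dual variables $\alpha_i'$ as follows.

| Case | $s_i$ | $\alpha_i'$ | Margin $s_i\tau\bar\mu_i$ |
|---|---|---|---|
| $\alpha_i=C$ | $\tau$ | $C$ | $\le1$ |
| $0<\alpha_i<C$ | $1/(\tau\bar\mu_i)\ge1$ | $\tau\alpha_i/s_i$ | $=1$ |
| $\alpha_i=0$ | $(1+\eta)/(1-\eta)$ | $0$ | $\ge1$ |

In every case, $s_i\in[1-\eta,1+4\eta]$, $\alpha_i'\in[0,C]$ and $\alpha_i's_i=\tau\alpha_i$. Thus $\tau w$ satisfies the KKT conditions for the rescaled data. Its test margin is $\tau\bar\mu_t\le\eta$.

For sharpness, take $d=1$, all features equal to one, $m$ divisible by three and $\Lambda\ge3$. Label two thirds of the points positively and the rest negatively. On positive inputs, the normalized ReLU NTK is $xx'$. The clean solution is $w=1$, with dual mass $A=1+2\Lambda/3$. Lowering every $K_{ti}$, $i\in[m]$, by $\varepsilon=1/A$ gives a harmful matrix.

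After any attack of size $1/10$, however, the objective's derivative on $[0,1/2]$ is at most

$$\tfrac12-\Lambda\big(\tfrac23\cdot0.9-\tfrac13\cdot1.1\big)<0.$$

The retrained weight thus exceeds $1/2$, and the test margin stays above $0.45$. If $\eta$ could be taken as $o(\Lambda)\,\varepsilon$, it would tend to zero as $\Lambda\to\infty$, contradicting this. ∎
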